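# Posterior-Score Convergence without Martingale Limits or Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-Utility-Sensitive Active Learning (DUSAL) chooses labels with a strictly proper score built from a utility table. Its convergence theorem states that an exact Bayesian learner satisfying a progress condition learns the true predictions and decisions. The existing proof applies the supermartingale convergence theorem twice and reaches decision regret by two separate routes, one of which needs strong convexity. We give a short, self-contained proof from two elementary facts: the mean minimizes expected divergence, and the true model is unlikely ever to have small posterior mass. The proof uses no martingale limit, likelihood ratio, or curvature bound. It recovers every conclusion of the theorem for an arbitrary strictly proper potential, removes the strong-convexity hypothesis, and shows that decision regret is eventually zero.

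## 1 Introduction

An active learner decides which labels it sees, so its consistency does not follow from results for independent samples. Two things can go wrong: the learner may remain uncertain, or it may become certain of a wrong model. Anonymous (2026), called the *source* below, excludes both for DUSAL. That result, source Theorem 4, is the endpoint of the source's theory, and we take it as the main theorem.

The source first shows that posterior dispersion and every likelihood ratio have almost-sure limits, and then studies these limits. Neither limit has to be constructed. The progress condition turns recurrent uncertainty into recurrent gains, which a telescoping sum forbids. Confidence in a wrong model is excluded by looking at the first time the true model's posterior mass falls below a threshold. Our contributions are:

1. **An elementary proof.** Theorem 1 contains source Theorem 4 in full, including both policy conditions and both DUSAL potentials. Its proof (Appendix B.2) uses only conditioning and sums of nonnegative terms.
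2. **One route to decisions.** A midpoint comparison replaces strong convexity. It gives predictive convergence in all cases, after which the decision claims take three sentences.
3. **A finite count.** The same estimates bound the number of inaccurate rounds of a greedy learner (Corollary 1).

We also prove the regret decomposition, source Theorem 1, in full (Proposition 1). No result of the source is assumed.

## 2 Related Work

**Consistency of Bayesian acquisition.** Tan et al. (2021) prove convergence for proper-score acquisition by adapting Zhao et al. (2021). Kujala (2016) treats greedy information gain on compact parameter spaces, and Bect et al. (2019) treat general uncertainty functionals for Gaussian processes. Both of the latter use limits of posterior quantities. Li et al. (2026) bound the expected posterior mass of wrong models for an information-based rule. Our telescoping step is not new: it appears in the source, in Kujala's Lemma 2.2, and in Bect et al. The source's proof is the only earlier one we know for the statement considered here.

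**Proper scores and decision regret.** The passage from potentials to scores is due to Savage (1971). Grünwald & Dawid (2004) and Dawid (2007) treat decision regret as a divergence. Optimality of the mean is a standard property of Bregman divergences (Banerjee et al., 2005), and nonnegativity of expected information goes back to DeGroot (1962).

**Misleading evidence and two-point bounds.** Our first-passage estimate is the Bayesian form of the inequality of Ville (1939); see also Kerridge (1963). We prove it in one line. The midpoint comparison uses the idea behind the two-point method of Le Cam (1973), that no prediction can be good for two different truths. Kujala's Lemma 2.1 serves a related purpose through Pinsker's inequality and a metric. What we add is the observation that these elementary ingredients give the whole theorem, with fewer hypotheses.

## 3 Convergence of Proper-Score Active Learning

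Let $\mathcal Y$ be a finite outcome set and $\mathcal D$ a nonempty convex subset of the probability simplex $\Delta(\mathcal Y)$. A *potential* is a finite convex function $G$ on $\mathcal D$, together with a chosen finite relative subgradient $g(q)$ at each $q\in\mathcal D$. Its expected score and divergence are

$$
S_G(q,p)=G(q)+\langle g(q),p-q\rangle,\qquad D_G(p,q)=G(p)-S_G(q,p)\ge0. \tag{1}
$$

The score for outcome $y$ is $S_G(q,e_y)$, where $e_y$ is the point mass at $y$. Since $D_G(p,q)=S_G(p,p)-S_G(q,p)$, the score is strictly proper exactly when $D_G(p,q)>0$ for all $p\ne q$. We then call $G$ *strictly proper*. We do not assume that $G$ is continuous or differentiable.

Let $P$ be a random point taking finitely many values in $\mathcal D$, with mean $\bar p$. Because $S_G(q,\cdot)$ is affine, every $q\in\mathcal D$ satisfies

$$
\mathbb E D_G(P,q)-\mathbb E D_G(P,\bar p)=S_G(\bar p,\bar p)-S_G(q,\bar p)=D_G(\bar p,q)\ge0. \tag{2}
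$$

Thus the mean minimizes expected divergence.

### 3.1 Hard and soft potentials

Let $U$ be a finite utility table with one row $u_a\in\mathbb R^{\mathcal Y}$ per action, and put $V_U(p)=\max_a u_a^\top p$. Identify rows that define the same function on $\mathcal D$. An action is *effective* if it is the sole maximizer at some point of the relative interior of $\mathcal D$. The set $\mathcal A_{\rm eff}$ of effective actions still attains $V_U$ throughout $\mathcal D$ (Appendix A). Fix a rule that picks a maximizer $a_U(q)\in\mathcal A_{\rm eff}$ at each $q$, and define

$$
\operatorname{Reg}_U(q;p)=V_U(p)-u_{a_U(q)}^\top p,\qquad
L=\sup_{a\in\mathcal A_{\rm eff},\,p\in\mathcal D}\{V_U(p)-u_a^\top p\}.
$$

Let $\bar u$ be the average effective row. Set $\tilde u_a=(u_a-\bar u)/L$ if $L>0$, and $\tilde u_a=0$ otherwise.

Given a strictly proper base potential $H$ and $\lambda\ge0$, DUSAL uses $G=H+\lambda W$, where $W$ is one of

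$$
W_{\rm hard}(p)=\max_{a\in\mathcal A_{\rm eff}}\tilde u_a^\top p,\qquad
W_{\rm soft}(p)=\tau\log\sum_{a\in\mathcal A_{\rm eff}}e^{\tilde u_a^\top p/\tau}\quad(\tau>0).
$$

Both are convex. The chosen subgradient at $q$ is $\tilde u_{a_U(q)}$ for Hard and the gradient for Soft. The formulas in (1) are linear in the pair $(G,g)$, so

$$
D_G=D_H+\lambda D_W\ge D_H. \tag{3}
$$

Both DUSAL potentials are therefore strictly proper.

**Proposition 1 (Regret decomposition; source Theorem 1).** *For Hard with $L>0$,*

$$
S_G(p,p)-S_G(q,p)=D_G(p,q)=D_H(p,q)+\frac{\lambda}{L}\operatorname{Reg}_U(q;p). \tag{4}
$$

*If $L=0$, then $G=H$ and $D_G=D_H$. In either case $G$ is strictly proper and inherits any strong-convexity bound $D_H(p,q)\ge m_H\|p-q\|_2^2/2$. With the tie rule held fixed:*

- *Replacing each $u_a$ by $cu_a+o$, where $c>0$ and $o\in\mathbb R^{\mathcal Y}$, preserves the potential, outcome scores, and divergence.*
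- *Inserting or deleting rows that the reduction to $\mathcal A_{\rm eff}$ discards preserves the potential, expected scores, divergence, and regret on $\mathcal D$. It also preserves outcome scores if $\operatorname{aff}\mathcal D=\operatorname{aff}\Delta(\mathcal Y)$.*

The proof is in Appendix B.1. The convergence theorem uses only (4), and only for its explicit regret bound.

### 3.2 Dispersion and expected gain

Let $\mathcal X$ be the input set and $\Theta$ the model set. Model $\vartheta$ assigns the label distribution $p_\vartheta^z$ to input $z$. The deployment distribution $\mu$ on $\mathcal X$ is fixed before querying begins. At round $n$ the learner has posterior $\pi_n$, and its prediction and dispersions are

$$
p_n^z=\sum_\vartheta\pi_n(\vartheta)p_\vartheta^z,\qquad
\delta_n(z)=\sum_\vartheta\pi_n(\vartheta)D_G(p_\vartheta^z,p_n^z),\qquad
\mathcal V_n=\mathbb E_{z\sim\mu}\delta_n(z).
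$$

If $p_n^x(y)>0$, observing label $y$ at input $x$ would give the posterior

$$
\pi_n^{x,y}(\vartheta)=\pi_n(\vartheta)\,p_\vartheta^x(y)/p_n^x(y).
$$

Write $\mathcal V_n^{x,y}$ for the dispersion computed from this posterior. The expected gain from querying $x$ is

$$
\Delta_n(x)=\mathcal V_n-\sum_{y:\,p_n^x(y)>0}p_n^x(y)\,\mathcal V_n^{x,y}. \tag{5}
$$

### 3.3 Convergence of predictions and decisions

At round $n$ the learner picks $x_n$ from a nonempty candidate set $\mathcal C_n$ and receives the label $Y_n$. Let $\mathcal F_n$ be the history just before $Y_n$ is revealed; it includes $\mu$, $\mathcal C_n$, and $x_n$. Let $\mathbb P_\vartheta$ be the law of the run under model $\vartheta$, and $\mathbb P$ the joint law of a model $\theta\sim\pi_0$ and its run. For the true model $\theta^\star$, write $p_\star^z=p_{\theta^\star}^z$ and $\mathbb P_\star=\mathbb P(\,\cdot\mid\theta=\theta^\star)$.

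The following hypotheses are those of the source.

**Assumption 1 (Exact updating and progress).** *The sets $\mathcal X,\mathcal Y,\Theta$ are finite, $\pi_0(\theta^\star)>0$, every $p_\vartheta^z$ lies in $\mathcal D$, and $G$ is fixed. Updates satisfy $\pi_{n+1}=\pi_n^{x_n,Y_n}$, and*

$$
\mathbb P(\theta=\vartheta\mid\mathcal F_n)=\pi_n(\vartheta),\qquad
\mathbb P_\vartheta(Y_n=y\mid\mathcal F_n)=p_\vartheta^{x_n}(y). \tag{6}
$$

*Each rational $\varepsilon>0$ has a constant $c_\varepsilon>0$ such that, $\mathbb P_\star$-almost surely, $\max_{x\in\mathcal C_n}\Delta_n(x)\ge c_\varepsilon$ whenever $\mathcal V_n\ge\varepsilon$. In addition, one of the following holds $\mathbb P_\star$-almost surely:*

*(i) for a constant $\beta\in(0,1]$, $\Delta_n(x_n)\ge\beta\max_{x\in\mathcal C_n}\Delta_n(x)$ for all large $n$;*

*(ii) for each rational $\varepsilon>0$, if $\mathcal V_n\ge\varepsilon$ infinitely often, then $\Delta_n(x_n)\ge c_\varepsilon$ infinitely often.*

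**Theorem 1 (Convergence for every strictly proper potential).** *Let $G$ be strictly proper and let Assumption 1 hold. Then, $\mathbb P_\star$-almost surely, $\mathcal V_n\to0$ and the following hold at every $z$ with $\mu(z)>0$.*

*(a) $D_G(p_\star^z,p_n^z)\to0$.*

*(b) $p_n^z\to p_\star^z$.*

*(c) $\operatorname{Reg}_U(p_n^z;p_\star^z)=0$ for all large $n$. In particular, if the true Bayes action is unique, it is chosen for all large $n$.*

*(d) For Hard and Soft, $D_H(p_\star^z,p_n^z)\to0$. If $L=0$, regret is zero at every round. For Hard with $\lambda,L>0$,*

$$
\operatorname{Reg}_U(p_n^z;p_\star^z)\le\frac L\lambda\,D_G(p_\star^z,p_n^z).
$$

The proof is in Appendix B.2.

Theorem 1 includes every assertion of source Theorem 4. The source obtains (b) only for strongly convex $H$, and it needs the same hypothesis for regret convergence under Soft or at $\lambda=0$. For example, the binary base $H(p)=(p_1-\tfrac12)^4$ is strictly proper but not strongly convex, and Theorem 1 covers it.

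**Corollary 1 (Number of inaccurate rounds).** *In the setting of Theorem 1, suppose the inequality in (i) holds from round $0$, and let $t>0$. With $\mathbb P_\star$-probability at least $1-2t/\pi_0(\theta^\star)$, every rational $\varepsilon>0$ satisfies*

$$
\#\bigl\{n:\mathbb E_{z\sim\mu}D_G(p_\star^z,p_n^z)\ge\varepsilon/t\bigr\}\le\frac{\mathbb E\mathcal V_0}{t\beta c_\varepsilon}.
$$

Here and in Appendix B, an unsubscripted expectation is taken under $\mathbb P$. The proof is in Appendix B.3.

## 4 Comparison of Proofs

The table compares the arguments, counting the auxiliary results that each one invokes.

| Task | Source proof | Present proof |
|---|---|---|
| Gains are summable | Acquisition theorem and telescoping | Eq. (2) and the same telescoping |
| Dispersion vanishes | Posterior martingales, conditional Jensen, supermartingale convergence, then exclusion of a positive limit | Read directly from the progress condition |
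| The true model keeps its mass | Likelihood-ratio processes, treatment of null outcomes, supermartingale convergence, then a limit in Bayes' formula | One first-passage sum, Eq. (8) |
| Predictions converge | Added strong-convexity hypothesis | Eq. (2) at a midpoint |
| Decisions converge | Two regret arguments and a utility-gap argument | Finitely many strict inequalities persist |

The general arguments in Section 2 do not offer a shorter route. They address other models and criteria, and those of Kujala (2016) and Bect et al. (2019) also rest on martingale convergence.

## 5 Limitations and Conclusion

The DUSAL convergence theorem follows from optimality of the mean, used twice, and one first-passage sum. The utility term and the curvature of the base play no part in convergence. We retain the source's finite well-specified model, exact updates, and progress condition, so approximate posteriors and batch selection are not covered. Corollary 1 depends on the assumed constants $c_\varepsilon$ and does not show that utility augmentation saves labels.

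## AI Use Statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A Effective-Action Details

The following lemma shows that the definitions in Section 3.1 make sense.

**Lemma 1 (Minimal envelope).** *After duplicate rows are identified, $\mathcal A_{\rm eff}$ is the unique inclusion-minimal nonempty set $B$ of actions with $\max_{a\in B}u_a^\top p=V_U(p)$ on $\mathcal D$.*

*Proof.* A minimal $B$ exists because the table is finite. It contains every effective action, since each is the sole maximizer somewhere.

Conversely, let $a\in B$. By minimality, $a$ strictly beats the rest of $B$ at some point of $\mathcal D$. The relative interior is dense in $\mathcal D$, so $a$ does so on a nonempty set $O\subseteq\mathcal D$ that is open in $\operatorname{aff}\mathcal D$. On $O$ we have $u_a^\top p=V_U(p)$. For any other action $b$, the affine function $(u_a-u_b)^\top p$ is therefore nonnegative on $O$. If it vanished at a point of $O$, it would vanish on $\operatorname{aff}\mathcal D$, making $b$ a duplicate of $a$. Hence $a$ is the sole maximizer on $O$ and is effective. ∎

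## B Formal Proofs

### B.1 Regret decomposition

*Proof of Proposition 1.* For Hard, $W(q)=\tilde u_{a_U(q)}^\top q$, so (1) gives $S_W(q,p)=\tilde u_{a_U(q)}^\top p$. If $L>0$, then

$$
D_W(p,q)=(\tilde u_{a_U(p)}-\tilde u_{a_U(q)})^\top p=\operatorname{Reg}_U(q;p)/L.
$$

If $L=0$, then $W$ and its chosen subgradient vanish. Equation (3) now gives the decomposition, strict propriety, and the strong-convexity bound.

The map $u_a\mapsto cu_a+o$ multiplies all row differences by $c$. It preserves $\mathcal A_{\rm eff}$ and multiplies both $u_a-\bar u$ and $L$ by $c$, so every $\tilde u_a$ is unchanged.

After discarded rows are deleted, $\mathcal A_{\rm eff}$ is still a minimal set attaining the same $V_U$. By Lemma 1 it is still the effective set. Insertion is the inverse operation, and exchanging duplicates changes no function on $\mathcal D$. The effective rows, viewed as functions on $\mathcal D$, determine $L$, regret, and the functions $\tilde u_a^\top p$. They therefore determine $G$, $S_G$, and $D_G$ on $\mathcal D$. If $\operatorname{aff}\mathcal D=\operatorname{aff}\Delta(\mathcal Y)$, they also determine the values at each $e_y$. ∎

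### B.2 Convergence

*Proof of Theorem 1.*

**Step 1: dispersion vanishes.** By (2), using the current prediction in place of the updated one cannot lower the updated dispersion:

$$
\mathcal V_n^{x,y}\le\sum_\vartheta\pi_n^{x,y}(\vartheta)\,\mathbb E_{z\sim\mu}D_G(p_\vartheta^z,p_n^z).
$$

Average over $y$ with weights $p_n^x(y)$. The posteriors $\pi_n^{x,y}$ average to $\pi_n$, so the right side averages to $\mathcal V_n$. Thus $\Delta_n(x)\ge0$.

By (6), under $\mathbb P$ the label $Y_n$ has law $p_n^{x_n}$ given $\mathcal F_n$. Hence (5) gives $\mathbb E\Delta_n(x_n)=\mathbb E\mathcal V_n-\mathbb E\mathcal V_{n+1}$. These expectations are finite, since (2) bounds $\mathcal V_n$ by $\max_{\vartheta,z}D_G(p_\vartheta^z,q)$ for any fixed $q\in\mathcal D$. Summing,

$$
\mathbb E\sum_{n\ge0}\Delta_n(x_n)\le\mathbb E\mathcal V_0<\infty. \tag{7}
$$

So $\Delta_n(x_n)\to0$ almost surely under $\mathbb P$, and also under $\mathbb P_\star$, which conditions $\mathbb P$ on an event of positive probability.

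Outside one $\mathbb P_\star$-null set, the progress conditions hold for all rational $\varepsilon$ at once. If $\mathcal V_n\ge\varepsilon$ infinitely often, they give $\Delta_n(x_n)\ge\beta c_\varepsilon$ infinitely often, with $\beta=1$ in case (ii). This contradicts $\Delta_n(x_n)\to0$. Therefore $\mathcal V_n\to0$, $\mathbb P_\star$-almost surely.

**Step 2: the true model keeps its mass.** Put $m=\inf_n\pi_n(\theta^\star)$. For $t>0$, let $T$ be the first $n$ with $\pi_n(\theta^\star)<t$, or $\infty$ if there is none. Since $\{T=n\}\in\mathcal F_n$, (6) gives

$$
\mathbb P(\theta=\theta^\star,\ m<t)=\sum_{n\ge0}\mathbb E\bigl[\pi_n(\theta^\star)\mathbf 1\{T=n\}\bigr]\le t. \tag{8}
$$

Letting $t\downarrow0$ shows that $m>0$, $\mathbb P_\star$-almost surely.

The rest is deterministic. Fix a run with $\mathcal V_n\to0$ and $m>0$, and any $z$ with $\mu(z)>0$. Keeping one term of each nonnegative sum gives

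$$
\delta_n(z)\le\mathcal V_n/\mu(z)\to0,\qquad D_G(p_\star^z,p_n^z)\le\delta_n(z)/m\to0.
$$

This proves (a).

**Step 3: predictions and decisions converge.** For each $\vartheta$, apply (2) to a fair choice between $p_\vartheta^z$ and $p_\star^z$, whose mean is their midpoint $r_\vartheta$:

$$
J_\vartheta:=D_G(p_\vartheta^z,r_\vartheta)+D_G(p_\star^z,r_\vartheta)\le D_G(p_\vartheta^z,p_n^z)+D_G(p_\star^z,p_n^z).
$$

Averaging over $\vartheta\sim\pi_n$ yields

$$
\sum_\vartheta\pi_n(\vartheta)J_\vartheta\le\delta_n(z)+D_G(p_\star^z,p_n^z)\to0.
$$

The numbers $J_\vartheta\ge0$ do not depend on $n$, and strict propriety makes $J_\vartheta>0$ whenever $p_\vartheta^z\ne p_\star^z$. Every such model therefore has $\pi_n(\vartheta)\to0$. As $\Theta$ is finite, (b) follows.

An action that is not optimal at $p_\star^z$ is strictly beaten there by another action. By (b), it is also strictly beaten at $p_n^z$ for all large $n$. There are finitely many actions, so eventually only actions optimal at $p_\star^z$ are chosen, which is (c).

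The three claims in (d) follow, respectively, from (3) with (a), from $0\le\operatorname{Reg}_U\le L$, and from (4). ∎

### B.3 Counting inaccurate rounds

*Proof of Corollary 1.* By (7) and Markov's inequality, the event $\sum_n\Delta_n(x_n)>\mathbb E\mathcal V_0/t$ has $\mathbb P$-probability at most $t$. Together with (8), this shows that

$$
m\ge t\qquad\text{and}\qquad\sum_n\Delta_n(x_n)\le\mathbb E\mathcal V_0/t
$$

both hold with $\mathbb P_\star$-probability at least $1-2t/\pi_0(\theta^\star)$. On this event, each counted round has $\mathcal V_n\ge m\,\mathbb E_{z\sim\mu}D_G(p_\star^z,p_n^z)\ge\varepsilon$. Each such round thus contributes at least $\beta c_\varepsilon$ to the sum, and all other terms are nonnegative. ∎
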